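# Sudden Collapse of Jarzynski Weights in Latent Variable Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

JALA-EM (Cuin, Carbone and Akyildiz, 2025) fits a latent variable model with $N$ Langevin particles, whose Jarzynski weights supply both the gradient and a running estimate of the marginal likelihood. Along an exponentially convergent gradient flow these weights stay bounded for ever. We ask how long they last when the particles steer the parameter themselves. For the continuous-time algorithm on a torus, without resampling, we prove that their lifetime is asymptotic to an explicit constant times $N(\log\log N)^2/\log N$. Until then, the effective sample size is of order $N$ and the likelihood estimate is consistent. Within a further time $N^{1/2+o(1)}$, one particle takes almost all the weight and keeps it. From then on, the estimated log-likelihood diverges at a rate bounded below independently of $N$. Resampling does not remove the divergence: we show that the bias then grows at an explicit rate, governed by the missing information of the model.

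## 1 Introduction

A latent variable model specifies a joint density $p_\theta(x,y)$ for hidden variables $x$ and data $y$. Maximum marginal likelihood estimation (MMLE) seeks a maximiser $\theta_\star$ of
$$Z_\theta=p_\theta(y)=\int p_\theta(x,y)\,dx .$$
The classical tool is the EM algorithm (Dempster et al., 1977). Modern variants replace its E-step by an unadjusted Langevin chain (De Bortoli et al., 2021) or by equally weighted particles (Kuntz et al., 2023; Akyildiz et al., 2025).

Building on Carbone et al. (2023), Cuin et al. (2025) attach Jarzynski weights to the particles. The resulting method, JALA-EM, is a sequential Monte Carlo (SMC) sampler (Del Moral et al., 2006). The weights correct for the lag of the particles behind the moving posterior. Their mean estimates $Z_\theta$, which allows model selection during training. Both the analysis and the model selection experiments of that paper proceed without resampling.

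The equality of Jarzynski (1997) concerns a parameter path fixed in advance. In JALA-EM the particles choose the path, and a heavier particle has more influence on it. This feedback vanishes as $N\to\infty$ on any fixed time interval. We determine how long it can be ignored and what happens afterwards.

**Contributions.**

- In Section 2, we write down the continuous-time algorithm, which has no discretisation error. Its likelihood estimate can never decrease.
- In Section 3.2, we prove a cutoff for the effective sample size (ESS), which falls from order $N$ to one. We find its time, including the leading constant, and show that the collapse is permanent.
- In Section 3.3, we compute the bias of the log-likelihood estimate under ESS-triggered resampling.

To our knowledge, earlier analyses treat independent particles, exact expectations, or a fixed number of steps, and so cannot detect these effects. Appendix A gives a comparison.

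## 2 JALA-EM in continuous time

Let $x$ range over a flat torus $\mathbb T$ of dimension $d_x$, and let $\theta\in\mathbb R^{d_\theta}$. Put
$$U(\theta,x)=-\log p_\theta(x,y),\quad V(\theta)=-\log Z_\theta,\quad \pi_\theta=e^{-U(\theta,\cdot)}/Z_\theta,\quad f_\theta=\nabla_\theta U(\theta,\cdot).$$
Fisher's identity reads $\nabla V(\theta)=\pi_\theta(f_\theta)$.

At step $k$, JALA-EM moves a particle from $x$ to $x'=x-h\nabla_xU(\theta_k,x)+\sqrt{2h}\,\xi$, with $\xi$ standard Gaussian. It adds $\alpha_k(x,x')-\alpha_{k+1}(x',x)$ to the log-weight, where
$$\alpha_k(x,x')=U(\theta_k,x)+\tfrac12(x'-x)\cdot\nabla_xU(\theta_k,x)+\tfrac h4|\nabla_xU(\theta_k,x)|^2 .$$
Take gradient steps of size $\gamma h$, with $\gamma>0$ fixed. By Taylor's formula, the increment is $-f_{\theta_k}(x)\cdot(\theta_{k+1}-\theta_k)+O(h^{3/2}(1+|\xi|^3))$. The limit $h\to0$ is therefore
$$dX_i=-\nabla_xU(\theta_t,X_i)\,dt+\sqrt2\,dB_i,\qquad \dot A_i=\gamma\, g_t\cdot f_{\theta_t}(X_i),\qquad \dot\theta_t=-\gamma g_t, \tag{1}$$
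where
$$w_i=\frac{e^{A_i}}{\sum_je^{A_j}},\qquad g_t=\sum_{i=1}^Nw_if_{\theta_t}(X_i).$$
The $B_i$ are independent Brownian motions. Initially $A_i=0$ and the $X_i$ are independent with law $\pi_{\theta_0}$. The algorithm reports
$$\hat Z_t=\frac{Z_{\theta_0}}N\sum_ie^{A_i(t)},\qquad \mathrm{ESS}_t=\frac1{Q_t},\qquad Q_t=\sum_iw_i(t)^2 .$$
Differentiating gives
$$\frac d{dt}\log\hat Z_t=\gamma|g_t|^2,\qquad \frac d{dt}\log w_i=\gamma\,g_t\cdot\big(f_{\theta_t}(X_i)-g_t\big). \tag{2}$$

**Remark 1.** By (2), every move of the parameter is recorded as a gain in likelihood, even a move caused by noise. In physical terms, the optimiser is a feedback controller that extracts work from the particles. Such controllers are known to invalidate Jarzynski's equality (Sagawa and Ueda, 2010).

## 3 Long-time behaviour of JALA-EM

### 3.1 Assumptions and constants

**A1.** The potential $U$ is $C^\infty$. There is a closed ball $\Theta\ni\theta_0$ such that, for all $\theta\in\partial\Theta$ and all $x$, the vector $f_\theta(x)$ has a positive outward normal component.

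**A2.** There are $\theta_\star\in\operatorname{int}\Theta$ and $\mu>0$ such that $\nabla V(\theta)\cdot(\theta-\theta_\star)\ge\mu|\theta-\theta_\star|^2$ on $\Theta$.

**A3.** For each $\theta\in\Theta$, the function $x\mapsto|f_\theta(x)|$ is not constant.

A1 keeps $\theta_t$ in $\Theta$, and A2 then holds whenever $V$ is strongly convex there. The posterior may be multimodal, and $\gamma$ need not be small. For example, let $x$ be uniform on the circle and $y\mid x\sim\mathcal N(\theta+a\cos x,1)$, with $0<a<1$. Then $V''\ge1-a^2$, and the assumptions hold on any large interval centred at $y$.

Let $\bar\theta_t$ solve $\dot{\bar\theta}=-\gamma\nabla V(\bar\theta)$ from $\theta_0$. Let $(\bar X,\bar A)$ be a particle following (1) with $(\bar\theta_t,\nabla V(\bar\theta_t))$ in place of $(\theta_t,g_t)$. Set
$$\mathsf C_t=\mathbb E\big[e^{2\bar A(t)}\big]\big/\big(\mathbb E\big[e^{\bar A(t)}\big]\big)^2 .$$
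This is the analogue of the constant $C_k$ of Cuin et al. (2025). Since $\bar\theta_t$ converges exponentially fast, $\bar A$ is bounded and $\mathsf C_t\to\mathsf C_\infty\in[1,\infty)$.

Write $L_\theta=\Delta_x-\nabla_xU(\theta,\cdot)\cdot\nabla_x$. We abbreviate $L_{\theta_\star},\pi_{\theta_\star},f_{\theta_\star}$ to $L,\pi,f$, and put $H=\nabla^2V(\theta_\star)\succeq\mu I$. Let $(\varphi_k)$ be an orthonormal basis of the centred functions in $L^2(\pi)$ with $L\varphi_k=-\lambda_k\varphi_k$. Expand $f=\sum_k\hat f_k\varphi_k$, and define
$$S(\omega)=\sum_k\frac{2\lambda_k\,\hat f_k\hat f_k^\top}{\lambda_k^2+\omega^2},\qquad G(\omega)=\mathrm i\omega\,(\mathrm i\omega+\gamma H)^{-1},$$
$$b=\gamma\sum_k\lambda_k\,\hat f_k^\top(\lambda_k+\gamma H)^{-1}\hat f_k,\qquad D=\frac{\gamma^2}{2\pi}\int_{\mathbb R}\big\|S^{1/2}GS^{1/2}\big\|_{\rm HS}^2\,d\omega. \tag{3}$$
Both constants are positive, because $f\ne0$ and $\operatorname{Re}G(\omega)\succ0$ for $\omega\neq0$.

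### 3.2 The lifetime of the weights

Write $w_{\max}=\max_iw_i$, and "w.h.p." for "with probability tending to one as $N\to\infty$". Define
$$T_N=\frac{N(\log\log N)^2}{2D\,\mathsf C_\infty\log N}.$$

**Theorem 1.** *Assume A1–A3. Fix $\kappa\in(0,1/8]$ and let $\tau=\inf\{t:w_{\max}(t)\ge N^{-1/2-\kappa}\}$. There are $c,C>0$, independent of $N$, for which the following hold.*

*(a) (Lifetime.) $\tau/T_N\to1$ in probability.*

*(b) (Before.) In probability,*
$$\sup_{t\le\tau}\Big|\frac N{\mathrm{ESS}_t}-\mathsf C_t\Big|\to0,\qquad \sup_{t\le\tau}\big|\log\hat Z_t-\log Z_{\theta_t}\big|\to0 .$$
*Moreover, w.h.p. $|\theta_t-\theta_\star|\le Ce^{-ct}+N^{-1/2+\kappa}$ for all $t\le\tau$.*

*(c) (After.) W.h.p. there is an index $I$ such that, for all $t\ge\tau+N^{1/2+3\kappa}$,*
$$w_I(t)\ge1-e^{-c(t-\tau)},\qquad \log\hat Z_t-\log Z_{\theta_t}\ge c(t-\tau),\qquad \frac1{t-\tau}\int_\tau^t|\theta_s-\theta_\star|^2ds\ge c .$$

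The proof occupies Appendices B.1–B.5.

**Remark 2.** The scale $T_N$ has a simple explanation. Once the optimiser has converged, $a_i=\log(Nw_i)$ behaves like a solution of
$$da=\frac bN\,e^{a}\,dt+\sqrt{\frac{D\mathsf C_\infty}N}\,dW .$$
The drift arises because each particle pulls the parameter in a direction that raises its own weight. From level $a$, the drift causes an explosion in time $Ne^{-a}/b$. The noise lifts the luckiest particle to level $(2D\mathsf C_\infty t\log N/N)^{1/2}$ by time $t$. The fastest route uses the noise up to level $\log\log N$, which takes time $T_N$. A typical log-weight has hardly moved by then, so the ESS gives no advance warning.

**Remark 3.** For fixed $N$, the expansion in Section 2 and Gronwall's lemma show that the discrete algorithm converges to (1), uniformly on $[0,N]$ in probability. The cutoff therefore also holds on this interval for discrete JALA-EM, provided $h=h_N\to0$ sufficiently fast.

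### 3.3 The likelihood estimate under resampling

Now fix $\beta\in(0,1)$. Whenever the ESS reaches $\beta N$, resample multinomially and reset the weights to $1/N$. As in Cuin et al. (2025), carry $\hat Z$ continuously across each resampling time.

**Theorem 2.** *Assume A1–A3. There is $C<\infty$ such that, for all $N$ and $t$,*
$$\Big|\,\mathbb E\big[\log\hat Z_t-\log Z_{\theta_t}\big]-b\,\mathbb E\int_0^t\frac{ds}{\mathrm{ESS}_s}\Big|\le C\big(N^{-1/2}+tN^{-3/2}\big).$$

Appendix B.6 contains the proof.

**Remark 4.** The main term lies between $bt/N$ and $bt/(\beta N)$. As $\gamma\to0$, the ratio $b/\gamma$ tends to $\operatorname{tr}\operatorname{Cov}_\pi(f)$, the trace of the missing information (Louis, 1982). Suppose two models have constants $b_1>b_2/\beta$, and fix a large $N$. The expected estimate of their log-likelihood ratio then tends to $+\infty$ in favour of the first, whatever their true likelihoods.

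## 4 Conclusions

Feedback alone gives Jarzynski weights a finite and sharply determined lifetime. Without resampling, more particles postpone the collapse, but the eventual parameter error stays bounded below. With or without resampling, a long run overestimates the marginal likelihood.

**Limitations and future work.** The proofs use continuous time, a compact latent space and a constant learning rate. They do not cover a fixed Langevin step, which adds its own noise to the weights. The asymptotics involve $\log\log N$, so $T_N$ should not be read as a numerical prediction for small ensembles. We make no claim that the short runs reported by Cuin et al. (2025) are affected.

## A Discussion and comparisons

### A.1 Theoretical comparison

Cuin et al. (2025) obtain a mean squared parameter error of order $1/N$ at all large times. They assume bounded second moments of the weights, and their variance calculation treats the particles as independent. In our setting the moment assumption holds along the exact gradient flow, yet Theorem 1(c) excludes such a bound for the interacting system. If the assumption is instead imposed on the interacting system, it fails for large $N$, because $\hat Z_t$ diverges.

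Cuin et al. (2026) prove convergence of a scheme with exact expectations and study the one-step loss of ESS. They leave the dependence of the targets on the particles to future work. Beskos et al. (2016) allow this dependence, and prove laws of large numbers and central limit theorems for a fixed number of steps. Theorem 1 gives, for (1), the exact horizon on which consistency holds.

### A.2 Related mechanisms and techniques

Classical weight degeneracy (Kong et al., 1994) is already present for independent particles. The collapse studied here is absent for independent particles, and is closer to monopoly in reinforced urns (Pemantle, 2007). We use two established techniques: forgetting for Feynman–Kac semigroups (Del Moral and Guionnet, 2001) and averaging by correctors (Papanicolaou et al., 1977).

## B Theoretical results

### B.1 Conventions

We take $\theta_\star=0$. Constants $c,C>0$, and those implicit in $O(\cdot)$, never depend on $N$, on $t$ or on particle indices. For Itô processes, $\mathcal GF$ denotes the drift of $F$, $\Gamma(F,F')$ the rate of covariation, and $\Gamma F=\Gamma(F,F)$. We use three standard facts.

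**(F1)** A continuous local martingale started at zero satisfies $\mathbb P(\sup|M|\ge u,\ \langle M\rangle_\infty\le s)\le2e^{-u^2/2s}$.

**(F2)** Suppose $\tilde{\mathbb P}$ is obtained by adding a bounded adapted drift to one particle on $[0,1]$. Girsanov's theorem and Cauchy–Schwarz give $\mathbb P(\mathcal A)\ge c\,\tilde{\mathbb P}(\mathcal A)^2$, where $c$ depends only on the bound. In particular, a particle with bounded drift stays in a given ball of radius $r$ throughout $[t_1,2t_1]\subset(0,1]$ with probability at least $c(r,t_1)$.

**(F3)** Consider a heat equation on $\mathbb T$ with bounded time-dependent lower-order coefficients. Its time-one kernel is bounded above and below by positive constants depending only on the coefficient bounds (Aronson, 1968). If all spatial derivatives of the coefficients are bounded, energy estimates show that its propagator is bounded on each Sobolev space $H^k$ for times up to two, and from $L^2$ to $H^k$ at time one.

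### B.2 The weights control the error

**Lemma 1.** *Let $(\theta_t)$ be a deterministic Lipschitz path in $\Theta$ with speed at most $\gamma\sup|f_\theta(x)|$. Let $X$ have generator $L_{\theta_t}$, and set*
$$P_{s,t}\varphi(x)=\mathbb E\Big[\varphi(X(t))\exp\Big(-\int_s^t\dot\theta_u\cdot f_{\theta_u}(X(u))\,du\Big)\,\Big|\,X(s)=x\Big].$$
*Uniformly over such paths, $P_{s,t}1\le C$. If $\pi_{\theta_t}(\varphi)=0$, then $\pi_{\theta_s}(P_{s,t}\varphi)=0$ and $\|P_{s,t}\varphi\|_{H^k}\le C_ke^{-c(t-s)}\|\varphi\|_{H^k}$.*

*Proof.* By the backward equation, $\int e^{-U(\theta_s,x)}P_{s,t}\varphi(x)\,dx$ does not depend on $s$. This is Jarzynski's equality. Hence $\hat P_{s,t}=(Z_{\theta_s}/Z_{\theta_t})P_{s,t}$ satisfies $\pi_{\theta_s}\hat P_{s,t}=\pi_{\theta_t}$. The ratio $Z_{\theta_s}/Z_{\theta_t}$ is bounded above and below.

By (F3), $\hat P_{s,s+1}-c\,\pi_{\theta_{s+1}}$ is a positive operator. For $\pi_{\theta_{s+1}}$-centred $\varphi$, it follows that
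$$\pi_{\theta_s}(|\hat P_{s,s+1}\varphi|)\le(1-c)\,\pi_{\theta_{s+1}}(|\varphi|).$$
Iterating gives exponential decay in $L^1$, and (F3) upgrades it to $H^k$. Finally, $P_{s,t}1\le C\pi_{\theta_{s+1}}(P_{s+1,t}1)\le C$ for $t\ge s+1$, and the bound is immediate for $t<s+1$. ∎

Fix an integer $m>d_x/2+2$, and put
$$\hat\pi_t=\sum_iw_i\delta_{X_i},\qquad E_t=\hat\pi_t-\pi_{\theta_t},\qquad z_t=(\theta_t,E_t),\qquad |z|^2=|\theta|^2+\|E\|^2 ,$$
where $\|E\|$ is the $H^{-m-2}$ norm. Note that $z$ is bounded and that $g=\nabla V(\theta)+E(f_\theta)=O(|z|)$. By (2) and Itô's formula,
$$d\hat\pi_t(\varphi)=\hat\pi_t(\mathcal B_t\varphi)\,dt+d\mathcal M_t(\varphi), \tag{4}$$
where
$$\mathcal B_t=L_{\theta_t}+\gamma g_t\cdot(f_{\theta_t}-g_t),\qquad d\mathcal M_t(\varphi)=\sqrt2\sum_lw_l\nabla\varphi(X_l)\cdot dB_l .$$
Let $n_t=\int_0^te^{-(t-s)}d\mathcal M_s$, and let $\|n\|$ be its $H^{-m}$ norm. Since $H^m\subset C^2$,
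$$\mathcal G\|n\|^2\le-2\|n\|^2+CQ,\qquad \Gamma\|n\|^2\le C\|n\|^2Q. \tag{5}$$

**Lemma 2.** *Pathwise,*
$$\begin{aligned}\|E_t\|&\le C\Big(e^{-ct}\|E_0\|+\|n_t\|+\int_0^te^{-c(t-s)}\|n_s\|\,ds\Big),\\ |\theta_t|&\le e^{-ct}|\theta_0|+C\int_0^te^{-c(t-s)}\|E_s\|\,ds .\end{aligned} \tag{6}$$
*Moreover, there is an Itô process $\Lambda$ with*
$$0\le\Lambda\le C,\qquad|z|^2\le C\Lambda,\qquad\mathcal G\Lambda\le-c\Lambda+CQ,\qquad\Gamma\Lambda\le C\Lambda Q. \tag{7}$$

*Proof.* Fix a realisation and a smooth $\varphi$ with $\pi_{\theta_t}(\varphi)=0$. Apply Lemma 1 to the realised path and set $\varphi_s=\exp(-\gamma\int_s^t|g_u|^2du)P_{s,t}\varphi$. Then $\partial_s\varphi_s=-\mathcal B_s\varphi_s$. The process $\hat\pi-n$ has no martingale part, so ordinary calculus gives
$$E_t(\varphi)=E_0(\varphi_0)+n_t(\varphi)+\int_0^tn_s\big((1+\mathcal B_s)\varphi_s\big)\,ds .$$
The exponential prefactor in $\varphi_s$ is at most one, so Lemma 1 yields the first bound in (6). The second follows from A2 and $\dot\theta=-\gamma\nabla V(\theta)-\gamma E(f_\theta)$.

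For a small $c'\in(0,1]$, define
$$\Lambda_t=\|n_t\|^2+e^{-c't}|z_0|^2+\int_0^te^{-c'(t-s)}\|n_s\|^2ds .$$
The last three claims in (7) follow from (5), (6) and Cauchy–Schwarz. Integrating by parts in (4) gives
$$n_t=\hat\pi_t-e^{-t}\hat\pi_0-\int_0^te^{-(t-s)}(1+\mathcal B_s^*)\hat\pi_s\,ds .$$
Thus $n$, and hence $\Lambda$, is bounded. ∎

### B.3 An effective equation for the log-weights

Put $\varrho=|z|^2+Q$, so that $w_i\le\varrho^{1/2}$. For processes involving tagged particles $i,j$, write $F\simeq F'$ if there is an Itô process $J$, called a corrector, such that
$$F+\mathcal GJ=F'+O\big(\varrho^{3/2}+(w_i+w_j)\varrho^{1/2}\big),\qquad|J|\le C\varrho,\qquad\Gamma J\le C\varrho^2. \tag{8}$$
If no particle is tagged, the term $w_i+w_j$ is omitted.

**Lemma 3.** *There are Itô processes $Y_i$ such that, with $v_{ij}=\Gamma(Y_i,Y_j)$,*
$$Y_i=\log w_i+O(\varrho^{1/2}),\qquad\mathcal GY_i=bw_i+O(\varrho),\qquad v_{ij}=O(\varrho),\qquad v_{ij}\simeq DQ\,\delta_{ij}.$$
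*Also $\gamma|g|^2\simeq bQ$. The corrector in this last relation is a quadratic form in $z$ plus a term $\sum_lw_l^2\Psi(X_l)$, with $\Psi$ smooth.*

*Proof.* **Linearisation.** For $\Phi=(u,\varphi)$, with $u\in\mathbb R^{d_\theta}$ and $\varphi$ smooth and $\pi$-centred, put
$$\langle z,\Phi\rangle=u\cdot\theta+E(\varphi),\qquad\mathsf L\Phi=(-\gamma Hu,\ L\varphi-\gamma u\cdot f).$$
The operator $\mathsf L$ is triangular with stable diagonal blocks. Hence $e^{t\mathsf L}$ decays exponentially in every Sobolev norm.

Subtracting the derivative of $\pi_{\theta_t}(\varphi)$ from (4) gives
$$\mathcal G\,E(\varphi)=E(L_\theta\varphi)+\gamma g\cdot\big[E(f_\theta\varphi)-gE(\varphi)-E(f_\theta)\pi_\theta(\varphi)\big].$$
Also $g=\mathsf g(z)+O(|z|^2)$, where $\mathsf g(z)=H\theta+E(f)$. Therefore
$$d\langle z,\Phi\rangle=\big(\langle z,\mathsf L\Phi\rangle+O(|z|^2)\big)dt+\sqrt2\sum_lw_l\nabla\varphi(X_l)\cdot dB_l. \tag{9}$$
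The implicit constant is at most $C(|u|+\|\varphi\|_{H^{m+3}})$.

**The drift.** Define $\chi(z,x)=\langle z,\Phi_x\rangle$, where
$$\Phi_x=\gamma\sum_l\varphi_l(x)\,(\lambda_l-\mathsf L)^{-1}(H\hat f_l,\ \hat f_l\cdot f).$$
The series converges in $C^\infty$, since $\hat f_l$ decays faster than any power of $l$. By construction, $\langle z,(\mathsf L+L)\Phi_x\rangle=-\gamma\,\mathsf g(z)\cdot f(x)$, with $L$ acting on $x$. The function component of $\Phi_x$ is
$$K(x',x)=\gamma\sum_{k,l}\frac{\lambda_l\,\hat f_l^\top(\lambda_l+\gamma H)^{-1}\hat f_k}{\lambda_k+\lambda_l}\,\varphi_k(x')\varphi_l(x).$$
Write $\nabla'$ for the gradient in $x'$.

Both $z$ and $X_i$ are driven by $B_i$. Itô's formula for $\chi(z,X_i)$ therefore contains the cross term $w_i\tilde b(X_i)$, where $\tilde b(x)=2(\nabla'\!\cdot\nabla K)(x,x)$. Since $\pi(\nabla\varphi_k\cdot\nabla\varphi_l)=\lambda_k\delta_{kl}$, we have $\pi(\tilde b)=b$. Solve $L\psi=b-\tilde b$, and set
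$$Y_i=\log w_i+\chi(z,X_i)+w_i\psi(X_i).$$
By (2), $\log w_i$ has derivative $\gamma\,\mathsf g(z)\cdot f(X_i)+O(|z|^2)$. The drift of $\chi$ cancels the leading term, and the drift of $w_i\psi$ replaces $\tilde b$ by $b$. Thus $\mathcal GY_i=bw_i+O(\varrho)$.

The martingale part of $dY_i$ is
$$\sqrt2\big(\nabla\chi(z,X_i)+w_i\nabla\psi(X_i)\big)\cdot dB_i+\sqrt2\sum_lw_l\nabla'K(X_l,X_i)\cdot dB_l .$$
Hence
$$v_{ij}=2\delta_{ij}|\nabla\chi(z,X_i)|^2+2\sum_lw_l^2\,\nabla'K(X_l,X_i)\cdot\nabla'K(X_l,X_j)+O\big((w_i+w_j)\varrho^{1/2}\big), \tag{10}$$
which is $O(\varrho)$.

**Two averaging rules.** First, for smooth $F$ and $i\ne j$,
$$\sum_lw_l^2F(X_l,X_i,X_j)\simeq\pi^{\otimes3}(F)\,Q .$$
To see this, solve $(L\oplus L\oplus L)\Psi=\pi^{\otimes3}(F)-F$ and take $J=\sum_lw_l^2\Psi(X_l,X_i,X_j)$. The derivatives of the weights and the difference $L_\theta-L$ contribute $O(Q|z|)$. The terms $l\in\{i,j\}$ contribute $O(w_i^2+w_j^2)$. Finally, $\Gamma J\le CQ^2$. The same rule holds with one or no tagged particle.

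Second, let $F(z,x)=\langle z\otimes z,F_x\rangle$ be a quadratic form with a smooth kernel. Then
$$F(z,X_i)\simeq\sum_lw_l^2\tilde F(X_l,X_i)$$
for a smooth $\tilde F$. Indeed, let $\Xi=\int_0^\infty(e^{t\mathsf L}\otimes e^{t\mathsf L}\otimes e^{tL})F\,dt$ and $J=\langle z\otimes z,\Xi_{X_i}\rangle$. By (9),
$$\mathcal GJ=-F(z,X_i)+\sum_lw_l^2\tilde F(X_l,X_i)+O(|z|^3+w_i|z|),$$
where the sum is the contribution of the quadratic variation of $z$. Also $\Gamma J\le C(|z|^4+|z|^2Q)$.

Apply these rules to (10). For $i\ne j$ we get $v_{ij}\simeq0$, because $K(x',\cdot)$ is centred. We also get $v_{ii}\simeq D'Q$, and in the same way $\gamma|g|^2\simeq b'Q$, for constants $D'$ and $b'$.

**The constants.** Let $X,X'$ be independent stationary diffusions with generator $L$. Let $\vartheta$ be the bounded stationary solution of $\dot\vartheta=-\gamma(H\vartheta+f(X'))$. Then $\zeta=(\vartheta,\delta_{X'}-\pi)$ satisfies (9) with no remainder, and with $X'$ as a single particle of weight one. Regard $X$ as a tagged particle of weight zero.

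The computations above apply to this system with the same correctors, with $Q=1$, and with no error terms. They give
$$D'=\lim_{t\to\infty}\frac1t\,\mathbb E\Big(\gamma\int_0^t\mathsf g(\zeta)\cdot f(X)\,ds\Big)^2,\qquad b'=\gamma\,\mathbb E|\mathsf g(\zeta)|^2 .$$
The independent centred processes $\mathsf g(\zeta)$ and $f(X)$ have spectral densities $GSG^*$ and $S$. Parseval's identity gives $D'=D$. The formula
$$\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2}{\omega^2+a^2}\,\frac{2\lambda}{\omega^2+\lambda^2}\,d\omega=\frac\lambda{\lambda+a}$$
gives $b'=b$. ∎

### B.4 Proof of Theorem 1(a) and (b)

Fix $\varepsilon\in(0,\kappa/10]$. Put
$$\ell=\log\log N,\qquad\bar s=\frac{\ell^2}{2\log N},\qquad t_0=(\log N)^2,\qquad r_N=N^{-1/2+\kappa/4},\qquad a_i=\log(Nw_i),$$
$$\sigma=\tau\wedge(1+\varepsilon)T_N\wedge\inf\{t:|NQ_t/\mathsf C_t-1|\ge\varepsilon\}.$$
For large $N$ we have $\sigma\le N$, and $Q\le C/N$ on $[0,\sigma]$. Random terms $o(1)$ below tend to zero in probability, uniformly in $i$ and $t$.

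**Step 1: the initial transient.** By (5), $\mathcal G\|n\|^{2k}\le C_kQ^k$ for each integer $k\geq1$. Optional stopping gives
$$\mathbb P\Big(\sup_{t\le\sigma}\|n_t\|\ge r_N\Big)\le C_kN^{1-k}r_N^{-2k},$$
which tends to zero for $k>2/\kappa$. Since $\mathbb E\|E_0\|^2\le C/N$, (6) shows that w.h.p.
$$\|E_t\|\le Cr_N,\qquad|z_t|\le C(e^{-ct}+r_N)\qquad(t\le\sigma). \tag{11}$$

Couple the particles to independent copies $(\bar X_i,\bar A_i)$ of $(\bar X,\bar A)$, using the same initial points and Brownian motions. For fixed $T$, (11) and Gronwall's lemma give $A_i-\bar A_i=o(1)$ on $[0,T\wedge\sigma]$. The law of large numbers and equicontinuity then give $NQ_t-\mathsf C_t=o(1)$ there.

Between $T$ and $t_0\wedge\sigma$, each $a_i$ changes by at most $C\int|z|\le Ce^{-cT}+o(1)$. Letting $T\to\infty$, we obtain $NQ_t-\mathsf C_t=o(1)$ on $[0,t_0\wedge\sigma]$. The same bound with $T=0$ gives $\max_i|a_i|\le C$ on this interval w.h.p. In particular, $\sigma>t_0$ w.h.p.

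By (7), the conditional expectation of $\int_{t_0}^{\sigma\vee t_0}\varrho\,dt$, given the past at $t_0$, is at most $C\Lambda_{t_0}+CT_N/N$. W.h.p. $\Lambda_{t_0}\le Cr_N^2$, so
$$\int_{t_0}^\sigma\varrho\,dt=o(1). \tag{12}$$

**Step 2: nearly orthogonal martingales.** Let $M_i$ be the martingale part of $Y_i$, started at $t_0$ and stopped at $\sigma\vee t_0$. Let $s_t=D\int_{t_0}^tQ_u\,du$. Lemma 3, (11) and (12) give, on $[t_0,\sigma]$,
$$a_i(t)=a_i(t_0)+M_i(t)+\frac bN\int_{t_0}^te^{a_i}\,du+o(1). \tag{13}$$
W.h.p. we also have, on the same interval,
$$\max_{i,j}\big|\langle M_i,M_j\rangle_t-\delta_{ij}s_t\big|<N^{-\kappa/2}. \tag{14}$$
To see this, integrate (8). The boundary and remainder terms total at most
$$Cr_N^2+CN\big(r_N^3+N^{-1/2-\kappa}r_N\big)=O(N^{-3\kappa/4}).$$
Each corrector has quadratic variation at most $CNr_N^4=CN^{-1+\kappa}$. By (F1) and a union bound, all their martingale parts stay below $N^{-1/4}$ w.h.p.

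**Step 3: the ESS does not move.** Let $M_i^*=\sup|M_i|$. Call $i$ *ordinary* if $M_i^*\le(1-\varepsilon)\ell$. For such $i$, as long as the integral term in (13) is at most one, it is at most
$$C\,\frac{T_N}N\,e^{(1-\varepsilon)\ell}\le C\ell^2(\log N)^{-\varepsilon}.$$
So this term never reaches one, and
$$a_i(t)=a_i(t_0)+M_i(t)+o(1). \tag{15}$$

W.h.p. every $\langle M_i\rangle_\sigma$ is at most $(1+\varepsilon)^3\bar s$. By (F1), the expected number of non-ordinary particles on this event is at most
$$2N^{1-(1-\varepsilon)^2/(1+\varepsilon)^3}\le2N^{5\varepsilon}.$$
Thus w.h.p. there are at most $N^\kappa$ of them. Since $w_{\max}\le N^{-1/2-\kappa}$, they contribute at most $N^{-\kappa}$ to $NQ_t=N^{-1}\sum_ie^{2a_i}$.

By (15), the contribution of the ordinary particles changes after $t_0$ by at most $CN^{-1}\sum_i(e^{2M_i^*+o(1)}-1)$. This is $o(1)$ by (F1), because $\bar s\to0$. Consequently
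$$\sup_{t\le\sigma}|NQ_t-\mathsf C_t|=o(1),\qquad s_t=(1+o(1))\,\bar s\,\frac{t-t_0}{T_N}. \tag{16}$$
In particular, $\sigma=\tau\wedge(1+\varepsilon)T_N$ w.h.p.

**Step 4: no early collapse.** Up to time $\sigma\wedge(1-4\varepsilon)T_N$, w.h.p. every $\langle M_i\rangle$ is at most $(1-3\varepsilon)\bar s$. Since $(1-\varepsilon)^2>1-3\varepsilon$, (F1) and a union bound show that w.h.p. no $|M_i|$ exceeds $(1-\varepsilon)\ell$ by then. The argument for (15) gives $\max_ia_i\le\ell+C$ up to that time. Hence $\tau>(1-4\varepsilon)T_N$ w.h.p.

**Step 5: one martingale becomes large.** Put $s_*=(1+\varepsilon/2)\bar s$, $u=(1+\varepsilon/8)\ell$ and $q=\mathbb P(\mathcal N(0,s_*)>u)$. Since $(1+\varepsilon/8)^2<1+\varepsilon/2$, we have $Nq\to\infty$.

Let $\sigma'$ be the first time $t\ge t_0$ at which $t\ge\sigma$, or $s_t=s_*$, or (14) fails. With independent standard Gaussians $\xi_i$, set
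$$W_i=M_i(\sigma')+\sqrt{s_*-s_{\sigma'}}\;\xi_i .$$
Fix $i\ne j$. Add to $(W_i,W_j)$ a conditionally independent centred Gaussian vector with covariance
$$(s_{\sigma'}+2N^{-\kappa/2})I_2-\big(\langle M_k,M_l\rangle_{\sigma'}\big)_{k,l\in\{i,j\}} .$$
This matrix lies between $0$ and $4N^{-\kappa/2}I_2$. The added vector therefore has norm at most $N^{-\kappa/8}$, except with probability smaller than every power of $1/N$.

Every linear combination $M$ of $M_i$ and $M_j$ has bounded bracket up to $\sigma'$, so $\mathbb E\exp(\mathrm iM(\sigma')+\frac12\langle M\rangle_{\sigma'})=1$. Computing characteristic functions shows that the augmented vector has exactly the law $\mathcal N(0,(s_*+2N^{-\kappa/2})I_2)$. Since $u$ and $1/s_*$ are at most powers of $\log N$, it follows that
$$\mathbb P(W_i>u)=(1+o(1))\,q,\qquad\mathbb P(W_i>u,\ W_j>u)=(1+o(1))\,q^2 .$$
Chebyshev's inequality gives $\max_iW_i>u$ w.h.p.

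**Step 6: explosion.** Consider the event $\tau>(1+\varepsilon)T_N$, with the exceptional events above removed. By (16), on this event $s_{\sigma'}=s_*$ and $\sigma-\sigma'=(\varepsilon/2+o(1))T_N$.

Let $I$ maximise $M_i(\sigma')$. Then $M_I(\sigma')>u$. The index $I$ is known at time $\sigma'$, and the later bracket of $M_I$ is $O(\bar s)$. By (F1), its later fluctuations are $o(1)$.

By (13), $x(t)=\frac bN\int_{\sigma'}^te^{a_I}$ therefore satisfies $\dot x\ge cN^{-1}e^ue^x$ on $[\sigma',\sigma]$. This forces $x$ to become infinite within time
$$CNe^{-u}=CN(\log N)^{-1-\varepsilon/8}=o(T_N),$$
which is impossible. So $\tau\le(1+\varepsilon)T_N$ and $\sigma=\tau$ w.h.p. As $\varepsilon$ is arbitrary, (a) follows.

The claims in (b) about the ESS and the parameter are (16) and (11). For the remaining claim, (2) gives
$$\frac d{dt}\big(\log\hat Z_t-\log Z_{\theta_t}\big)=\gamma\,g\cdot E(f_\theta)=O(|z|\,\|E\|). \tag{17}$$
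By (11) and (12), the integral of $|z|\,\|E\|$ over $[0,\sigma]$ is at most $Ct_0r_N+o(1)=o(1)$. ∎

### B.5 Proof of Theorem 1(c)

We show in turn that the largest weight becomes macroscopic, that it can then approach one, and that it stays there.

**Lemma 4.** *There is $\delta>0$ with the following property. After any finite stopping time at which $w_{\max}\ge N^{-1/2-\kappa}$, the event $w_{\max}\ge\delta$ occurs within time $N^{1/2+2\kappa}$ with conditional probability $1-o(1)$, uniformly in the past.*

*Proof.* For $p\ge2$, put
$$\Sigma_p=\sum_iw_i^p,\qquad\nu_i=w_i^p/\Sigma_p,\qquad\bar w=\sum_i\nu_iw_i,\qquad c_{ij}=\delta_{ij}\nu_i-\nu_i\nu_j .$$
Log-convexity of $p\mapsto\Sigma_p$, with $\Sigma_1=1$, gives
$$Q\le\Sigma_p^{1/(p-1)}\le\bar w\le w_{\max}. \tag{18}$$
Let $J_{ij}$ be the corrector of $v_{ij}$, and define
$$F_0=\frac1p\log\sum_ie^{pY_i}+\frac p2\sum_{i,j}c_{ij}J_{ij}.$$
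The first term has drift
$$\sum_i\tilde\nu_i\,\mathcal GY_i+\frac p2\sum_{i,j}(\delta_{ij}\tilde\nu_i-\tilde\nu_i\tilde\nu_j)v_{ij},\qquad\tilde\nu_i=\frac{e^{pY_i}}{\sum_je^{pY_j}}=\nu_i\big(1+O_p(\varrho^{1/2})\big).$$
Moreover $\sum|c_{ij}|\le2$, $\sum|\dot c_{ij}|\le C_p|z|$ and $\sum|c_{ij}|(w_i+w_j)\le4\bar w$. Lemma 3 therefore gives
$$\mathcal GF_0\ge b\bar w+\frac{pD}2Q\Big(1-\sum_i\nu_i^2\Big)-C\varrho-C_p\big(\varrho^{3/2}+\bar w\varrho^{1/2}\big),$$
where $C$ does not depend on $p$.

By Young's inequality, (7) and (18), the two subtracted terms total at most $C_1(\Lambda+Q)+C_p(\Lambda^2+\bar w^2)$, with $C_1$ independent of $p$. By (7), we also have $\mathcal G\Lambda^2\le-c\Lambda^2+CQ^2$. We can thus choose $k_1$ independent of $p$, and then $k_2$, so that $F=F_0-k_1\Lambda-k_2\Lambda^2$ satisfies
$$\mathcal GF\ge b\bar w+\frac{pD}2Q\Big(1-\sum_i\nu_i^2\Big)+\Lambda-C_2Q-C_p\bar w^2 .$$
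Here $C_2$ is independent of $p$.

Fix $p$ so large that $pD/4\ge C_2+1$ and $(\frac12+\kappa)\frac p{p-1}<\frac12+2\kappa$. We claim that, for small $\delta$,
$$\mathcal GF\ge\tfrac b2\bar w+\Lambda+Q\qquad\text{whenever }w_{\max}\le\delta. \tag{19}$$
First, $C_p\bar w^2\le b\bar w/4$ for small $\delta$. If $\max_i\nu_i\le1/2$, then $\sum\nu_i^2\le1/2$ and (19) follows. Otherwise $\bar w\ge w_{\max}/2$ and $Q^{p-1}\le\Sigma_p\le2w_{\max}^p$. This gives $Q\le2(2\delta)^{1/(p-1)}\bar w$. Hence $(C_2+1)Q\le b\bar w/4$ for small $\delta$, and (19) follows again.

We have $\Gamma F\le C(\Lambda+Q)$ and $|F-\log\Sigma_p^{1/p}|\le C$. By (19), for small $\alpha>0$ the process $e^{-\alpha F}$ is a supermartingale while $w_{\max}\le\delta$.

Stop when $w_{\max}\ge\delta$ or $\Sigma_p^{1/p}\le N^{-1/2-\kappa}/\log N$. Initially $\Sigma_p^{1/p}\ge N^{-1/2-\kappa}$, so the second exit has probability at most $C(\log N)^{-\alpha}$. Before stopping, $|F|\le C\log N$, and (18) and (19) give
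$$\mathcal GF\ge\tfrac b2\big(N^{-1/2-\kappa}/\log N\big)^{p/(p-1)} .$$
The expected time to stop is therefore $o(N^{1/2+2\kappa})$. Markov's inequality completes the proof. ∎

In the next two lemmas, the Markov process $(\theta,X,w)$ starts from an arbitrary state with $\theta_0\in\Theta$. By A3 and compactness, we can choose $x^\circ$ such that $|f_{\theta_0}|^2$ has gradient of norm at least $c$ at $x^\circ$. Put $v^\circ=f_{\theta_0}(x^\circ)$. The gradient of $v^\circ\cdot f_{\theta_0}$ at $x^\circ$ is half of that gradient. Since all derivatives are bounded,
$$|v^\circ|\ge c,\qquad\max_x\,v^\circ\cdot\big(f_{\theta_0}(x)-v^\circ\big)\ge c. \tag{20}$$

**Lemma 5.** *For $\delta,\eta\in(0,1)$ there are $T<\infty$ and $q>0$, independent of $N\ge2$, such that $w_1(0)\ge\delta$ implies $\mathbb P(w_1(T)\ge1-\eta)\ge q$.*

*Proof.* Let $R=(1-w_1)/w_1$. It suffices to show that $\log R_0-\log R_1\ge c$ with probability at least $c$, where $c$ may depend on $\delta$. A bounded number of repetitions then proves the lemma.

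Let $\hat\pi'=\sum_{j\ge2}w_j\delta_{X_j}/(1-w_1)$ and $g'=\hat\pi'(f_\theta)$. By (2), $w_1\ge\delta_1:=\delta e^{-C}$ on $[0,1]$. Define
$$\Upsilon(\theta,v,x)=v\cdot(f_\theta(x)-v)+\delta_1|f_\theta(x)-v|^2,\qquad\Upsilon^*(\theta,v)=\max_x\Upsilon(\theta,v,x).$$
Since $g=g'+w_1(f_\theta(X_1)-g')$,
$$-\frac d{dt}\log R=\gamma\,g\cdot\big(f_\theta(X_1)-g'\big)\ge\gamma\,\Upsilon(\theta,g',X_1). \tag{21}$$

Averaging $\Upsilon$ against $\hat\pi'$ gives $\Upsilon^*(\theta,g')\ge\delta_1\hat\pi'(|f_\theta-g'|^2)\ge0$. By (20), there is $r_1>0$ such that $\Upsilon^*(\theta,v)\ge c$ when $|\theta-\theta_0|\le r_1$ and $|v-v^\circ|\le2r_1$. Choose $r\le r_1$ so that $|f_\theta-v^\circ|\le r_1$ on the ball $\mathbb B=B(x^\circ,r)$ whenever $|\theta-\theta_0|\le r$. Choose $t_1\le1/2$ so that $|\theta_t-\theta_0|\le r$ on $[0,2t_1]$.

On this interval, $\Upsilon^*(\theta,g')\ge c$ if $|g'-v^\circ|\le2r_1$, and $\Upsilon^*(\theta,g')\ge\delta_1r_1^2\,\hat\pi'(\mathbb B)$ otherwise. The weights in $\hat\pi'$ change by bounded factors. Hence (F2) gives $\mathbb E\,\hat\pi'_t(\mathbb B)\ge c$ on $[t_1,2t_1]$, and so
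$$\mathbb E\int_0^1\Upsilon^*(\theta_t,g'_t)\,dt\ge c. \tag{22}$$
This bound, with the same constant, remains valid when a drift is added to particle 1.

We now choose such a drift. Divide $[0,1]$ into intervals of length $\Delta$. At time $k\Delta$, measurably select a maximiser $x_k$ of $\Upsilon(\theta,g',\cdot)$. During the next $\Delta^2$ units of time, add a constant drift whose total displacement carries $X_1(k\Delta)$ to $x_k$. Call the resulting law $\tilde{\mathbb P}$.

For the rest of the interval, $X_1$ is within $C\sqrt\Delta$ of $x_k$ in mean. The processes $\theta$ and $g'$ have drift and quadratic variation rate bounded independently of $N$ and $\Delta$. They therefore move by at most $C\sqrt\Delta$ in mean. Since $\Upsilon$ and $\Upsilon^*$ are Lipschitz, (21) and (22) give
$$\tilde{\mathbb E}[\log R_0-\log R_1]\ge c-C\sqrt\Delta .$$
Fix a small $\Delta$. The variable $\log R_0-\log R_1$ is bounded, so it exceeds a positive constant with $\tilde{\mathbb P}$-probability bounded below. By (F2), the same holds under $\mathbb P$. ∎

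**Lemma 6.** *Suppose $w_1(0)\ge1-\eta$, with $\eta\le1/2$, and let $t_*\ge2$. With probability at least $1-C\eta-Ce^{-ct_*}$, for all $t\ge t_*$,*
$$1-w_1(t)\le Ce^{-ct},\qquad\int_0^t|g_s|^2ds\ge ct,\qquad\int_0^t|\theta_s|^2ds\ge ct .$$

*Proof.* Keep the notation $R$, and note that $R_t\le e^{Ct}R_0$. Take $r,t_1,\eta_1$ small. If $R_0\le\eta_1$ and $X_1$ stays in $B(x^\circ,r)$ during $[t_1,2t_1]$, then $|g-v^\circ|\le|v^\circ|/2$ on that interval. The component of $\theta$ along $v^\circ$ then decreases at speed at least $\gamma|v^\circ|/2$. By (F2) and (20),
$$\mathbb P\Big(\int_0^1|g|^2\ge c,\ \int_0^1|\theta|^2\ge c\Big)\ge c\qquad\text{if }R_0\le\eta_1. \tag{23}$$
This includes the case $N=1$.

Consider a comparison system with the same initial state and Brownian motions, in which $g$ is replaced by $\tilde g=f_{\tilde\theta}(\tilde X_1)$. Denote its log-weight increments over $[0,T]$ by $\tilde A_j$. Since $|g-f_\theta(X_1)|\le CR$, Gronwall's lemma shows that these differ from the true increments by at most $C_TR_0$, uniformly in $j$.

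The path $\tilde\theta$ depends only on $B_1$. Lemma 1 therefore gives $\mathbb E[e^{\tilde A_j}\mid B_1]\le C$ for $j\ge2$. Also $\tilde A_1=\gamma\int_0^T|\tilde g|^2$. Iterating (23) with $N=1$ gives $\mathbb Ee^{-\tilde A_1}\le e^{-cT}$ for integer $T$. Thus
$$\mathbb ER_T\le Ce^{-cT}e^{2C_TR_0}R_0 .$$
Choose $T$ large, and then $\eta_0\le e^{-CT}\eta_1$ small, so that $\mathbb ER_T\le R_0/2$ whenever $R_0\le\eta_0$.

The sequence $2^kR_{kT}$, stopped when it first exceeds $\eta_0$, is then a nonnegative supermartingale. With probability at least $1-2\eta/\eta_0$, it never exceeds $\eta_0$. On that event $R_t\le\min(\eta_1,Ce^{-ct})$ for all $t$.

Finally, call $[k,k+1]$ *good* if $R_k>\eta_1$ or the event in (23) occurs on it. Each interval is good with conditional probability at least $c$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-Ce^{-ct_*}$, a fixed positive fraction of the first $k$ intervals is good for every $k\ge\lfloor t_*\rfloor$. Intersecting the two events proves the lemma. ∎

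*Proof of Theorem 1(c).* Fix $\eta\le1/2$. Take $\delta$ from Lemma 4 and $T,q$ from Lemma 5. Starting at $\tau$, wait until $w_{\max}\ge\delta$, and then wait a further time $T$. This attempt ends with $w_{\max}\ge1-\eta$ with conditional probability at least $q$. In any case it ends with $w_{\max}\ge\delta e^{-CT}$, so for large $N$ Lemma 4 applies again.

Let $\tau'$ be the first time that $w_{\max}\ge1-\eta$. For each fixed $k$,
$$\mathbb P\big(\tau'-\tau>k(N^{1/2+2\kappa}+T)\big)\le(1-q)^k+o(1).$$
Hence $\tau'-\tau\le t_*:=\frac12N^{1/2+3\kappa}$ w.h.p.

Apply Lemma 6 at time $\tau'$ to the heaviest particle. For $t\ge\tau+2t_*$, we have $t-\tau'\ge(t-\tau)/2\ge t_*$. By (2),
$$\log\hat Z_t-\log Z_{\theta_t}\ge\gamma\int_{\tau'}^t|g|^2-C .$$
All three claims follow with probability at least $1-C\eta-o(1)$, with $c$ independent of $\eta$. Since $\eta$ is arbitrary, they hold w.h.p. ∎

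### B.6 Proof of Theorem 2

Here $1/N\le Q\le1/(\beta N)$ at all times. Between consecutive resamplings, $\log Q$ rises by $\log(1/\beta)$, and its derivative is $O(|z|)$. The number of resamplings in $[s,t]$ is therefore at most
$$1+C\int_s^t|z_u|\,du. \tag{24}$$
In particular, it is bounded on each unit interval.

At a resampling time, $\hat\pi$ makes a conditionally centred jump. This jump is an average of $N$ conditionally independent bounded vectors in $H^{-m}$, so its conditional $L^4$ norm is at most $CN^{-1/2}$.

Include these jumps in $\mathcal M$. Then $\hat\pi-n$ has no jumps, and the proof of (6) is unchanged. On each unit interval, bound the continuous part of $n$ by the Burkholder–Davis–Gundy inequality and the jumps by the triangle inequality. Summing the exponentially weighted contributions gives $\|n_t\|_{L^4}\le CN^{-1/2}$. The same bound holds for $E_0$, so (6) gives
$$\|E_t\|_{L^4}\le CN^{-1/2},\qquad\|z_t\|_{L^4}\le C(e^{-ct}+N^{-1/2}). \tag{25}$$

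Let $t_0=(\log N)^2$. By (17) and (25), the interval $[0,t\wedge t_0]$ contributes $O(N^{-1/2})$ to each of the two terms in the theorem. We may therefore assume $t>t_0$. On $[t_0,t]$ we have $\mathbb E\varrho\le C/N$ and $\mathbb E\varrho^{3/2}\le CN^{-3/2}$.

Between resamplings, Lemma 3 gives $\gamma|g|^2+\mathcal GJ=bQ+O(\varrho^{3/2})$. The corrector $J$ is a quadratic form in $z$ plus a term of size $O(Q)$. The jumps of $z$ are conditionally centred, so each jump of $J$ has conditional mean $O(1/N)$. By (24) and (25), the expected number of jumps is $O(1+tN^{-1/2})$. Integrating and using (2),
$$\mathbb E\big[\log\hat Z_t-\log\hat Z_{t_0}\big]=b\,\mathbb E\int_{t_0}^tQ_s\,ds+O\big(N^{-1}+tN^{-3/2}\big).$$
Finally, $\nabla V(\theta_\star)=0$ and (25) give $\mathbb E|V(\theta_t)-V(\theta_{t_0})|=O(1/N)$. Adding the two time intervals proves the theorem. ∎
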